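\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mX}{\mathbb{X}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\mJ}{\mathbb{J}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Wl}{W^u_{\mathrm{loc}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Every Non-Constant Analytic Sensor Observes the Lorenz Attractor\\
Almost Surely, up to Symmetry, at Every Sampling Period}
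\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for Kazantzis--Kravaris/Luenberger (KKL) observers, whether model-based or learned, assume that past outputs determine the state.
We prove this property for the classical Lorenz attractor, without any genericity assumption.
For \emph{every} sampling period and \emph{every} non-constant real-analytic scalar sensor, the noise-free past samples determine the state almost everywhere with respect to the physical measure. The only exceptions are the sensors invariant under the symmetry of the equations, which determine the state up to that symmetry.
The same holds for every $\mc C^1$ sensor that is not constant on the unstable manifold of the origin. Every $\mc C^1$ sensor that is not constant on the attractor leaves at most a finite ambiguity.
The proof starts from Tucker's description of the attractor. It shows that indistinguishable states lie on indistinguishable unstable curves, and that the equilibrium forces such curves to coincide up to symmetry.
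Whenever there is no ambiguity, a third-order KKL observer with almost any sufficiently fast poles recovers the state almost everywhere. Kernel ridge regression on one orbit then attains an arbitrarily small long-run mean-squared error.
\end{abstract}

\section{Introduction}
A KKL observer passes the measured output through a stable linear filter and reads the state off the filter by a static map \cite{KK,AP}. That map can be learned from data, but it exists only if different states have different past outputs. This condition is called \emph{backward distinguishability}. It appears as a hypothesis, often in a stronger differential form, in the existence theory \cite{AP,BAS,BABS} and in recent guarantees for recurrent estimators \cite{ABBPW}.

\paragraph{Observers for measure-preserving systems}
Tang \cite{Tang} developed kernel methods that learn KKL observers on an attractor with an invariant measure, and tested them on the sampled Lorenz system. Distinguishability is assumed there as well. That work raises a concrete question: \emph{which sensors, at which sampling periods, determine the state on the Lorenz attractor?}
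The sampled dynamics has no closed form, so the question cannot be settled by eliminating variables. Sampling can also destroy observability, as it does for linear systems \cite{KHN}.

\paragraph{Known observability results}
Embedding theorems give distinguishability for generic or prevalent sensors \cite{Takens,Aeyels,SYC}. They have been extended to almost sure reconstruction \cite{BGS} and to linear filters \cite{GHO}. Navarrete and Viswanath \cite{NV} fix the sensor and perturb the dynamics instead. None of these results decides the matter for a specified system and a specified sensor.
Calculations with Lie derivatives treat individual sensors, such as the three Lorenz coordinates, in continuous time \cite{LAM}.
The closest precedent that we know for a statement about all sensors is McMahon's example of a horocycle flow observed by every non-constant continuous function \cite{McMahon}. That flow has zero entropy.

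\paragraph{Contributions and organization of this work}
Outputs are noise-free, the sampling period is arbitrary, and ``almost everywhere'' refers to the physical measure.
\begin{enumerate}[label=\arabic*.]
\item On a geometric Lorenz attractor (Assumption \ref{as:lorenz}), every $\mc C^1$ sensor that is not constant on the attractor determines almost every state up to $k<\infty$ possibilities (Theorem \ref{th:finite}).
\item Suppose that the return map expands more slowly than the equilibrium (Assumption \ref{as:gap}), and that the sensor is not constant on the unstable manifold of the equilibrium. Then $k\le2$. For a symmetric flow, $k=2$ exactly when the sensor is symmetric on the attractor (Theorem \ref{th:main}).
\item For the classical Lorenz equations, these hypotheses hold for every non-constant analytic sensor (Theorem \ref{th:classical}). When $k=1$, a third-order KKL observer recovers almost every state and can be learned consistently from one orbit.
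\end{enumerate}

The proof uses Pesin theory in the form given by Ledrappier and Young \cite{LY}. The use of Lusin's theorem to transport indistinguishable points along leaves follows Ratner \cite{Ratner}. The product formula that improves the regularity of this transport is familiar from smooth rigidity \cite{SS}; see \cite{GRH} for a related use of matching functions. The step that replaces genericity is in \S\ref{ss:equilibrium}. Each crossing of an unstable curve with the stable manifold of the equilibrium carries a numerical weight. The outputs determine these weights up to sign, and the weights force two curves with the same outputs to follow each other, up to symmetry.

Preliminaries are collected in \S\ref{s:prelim}, and distinguishability is proved in \S\ref{s:dist}. Observers are constructed in \S\ref{s:kkl}. The classical equations are treated in \S\ref{s:classical}, and \S\ref{s:concl} concludes.

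\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$, and $|\mI|$ is the length of an interval $\mI$. The letters $c,C$ denote positive constants that may change between occurrences. We write $W^s$ and $W^u$ for stable and (strong) unstable manifolds.

\section{Preliminaries}\label{s:prelim}
Let $\varphi^t$ be the flow of a smooth complete vector field $f_{\mathsf c}$ on $\mR^3$. Fix $\tau>0$ and $h\in\mc C^1(\mR^3)$, and consider
\begin{equation}\label{eq:system}
x_{t+1}=f(x_t),\qquad y_t=h(x_t),\qquad f=\varphi^\tau .
\end{equation}
Let $\mX$ be a compact attractor with an invariant probability measure $\mu$. The \emph{past} of a state $x$ is $Y(x)=(h(f^{-j}x))_{j\ge1}$.

\subsection{KKL observer}
A KKL observer of order $m$ has the form
\begin{equation}\label{eq:kkl}
z_{t+1}=Az_t+by_t,\qquad \hat x_t=\zeta^\dagger(z_t),
\end{equation}
where $A\in\mR^{m\times m}$ has spectral radius less than one. On $\mX$ we have $z_t-\zeta(x_t)=A^t(z_0-\zeta(x_0))$, where
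\[
\zeta(x)=\sum_{j\ge0}A^jb\,h(f^{-j-1}x).
\]
Thus $\zeta$ contains no more information than $Y$.

\begin{definition}
The sensor has \emph{ambiguity $k$} if, for almost every $x$, the conditional measure of $\mu$ given $Y=Y(x)$ is uniform on a set $\mF(x)$ of $k$ points.
\end{definition}
In that case two states in a suitable set of full measure have the same past if and only if they lie in the same set $\mF(x)$. Ambiguity one is almost sure backward distinguishability. In terms of the Koopman operator $K$, it says that polynomials in $K^{-1}h,K^{-2}h,\dots$ are dense in $\mc L^2_\mu$.

\subsection{Geometric Lorenz attractors}
\begin{assumption}\label{as:lorenz}
The following hold for some $\gamma\in(0,1)$.
\begin{enumerate}
\item The only equilibrium in $\mX$ is $0$. Its eigenvalues satisfy $\lambda_{ss}<\lambda_s<0<-\lambda_s<\lambda$, and the flow is $\mc C^1$-linearizable near it. We put $\nu=-\lambda_s/\lambda\in(0,1)$.
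\item There is a $\mc C^{1+\gamma}$ surface $\mbb S$ without boundary, transverse to the flow, such that $\mK=\mbb S\cap\mX$ is compact. There is a $\mc C^{1+\gamma}$ submersion $\pi:\mbb S\to\mR$ with $\pi(\mK)=[-1,1]$. Its fibers are arcs of strong stable manifolds, and for some $\chi_0>0$,
\begin{equation}\label{eq:contract}
\|\varphi^tp-\varphi^t\tilde p\|\le Ce^{-\chi_0t}\|p-\tilde p\|\qquad(\pi p=\pi\tilde p,\ t\ge0).
\end{equation}
We write $\mK_u=\mK\cap\pi^{-1}(u)$.
\item The fiber over $0$ lies in $W^s(0)$, and the two branches of $W^u(0)$ meet the fibers over $\pm1$. For $0<|u|\le1$, the fiber over $u$ first returns to $\mbb S$ at a time $r(u)\ge r_{\min}>0$, inside the fiber over $g(u)$. The functions
\[
\log g'(u)+(1-\nu)\log|u|\qquad\text{and}\qquad \lambda r(u)+\log|u|
\]
are $\gamma$-H\"older on $[-1,0)$ and on $(0,1]$. Moreover, $(g^n)'\ge c_1\varrho^n$ with $0<c_1\le1<\varrho$.
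\item We have $g(0^\pm)=\mp1$ and $-1<g(-1)<0<g(1)<1$. Every open interval has an iterate under $g$ that contains $(0,1)$.
\item The measure $\mu$ is mixing and has support $\mX$. It has one positive, one zero and one negative Lyapunov exponent, and absolutely continuous conditional measures on unstable manifolds. It is the suspension of a measure on $\mK$ whose image under $\pi$ is equivalent to Lebesgue measure on $[-1,1]$. Lebesgue almost every orbit in the basin of $\mX$ equidistributes to $\mu$.
\end{enumerate}
\end{assumption}

This is the standard geometric Lorenz model with a $\mc C^{1+\gamma}$ stable foliation. It applies to the classical equations; see \S\ref{s:classical}. Write $r_n=\sum_{j<n}r\circ g^j$.

\begin{assumption}\label{as:gap}
There is $\bar\lambda\in(0,\lambda)$ such that $(g^n)'\le Ce^{\bar\lambda r_n}$ for all $n$, wherever $g^n$ is defined.
\end{assumption}

Assumption \ref{as:lorenz} is in force from now on, and Assumption \ref{as:gap} will be invoked explicitly. We fix a regular injective parametrization $q:\mR\to W^u(0)\subset\mX$ with
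\[
\varphi^tq(\sigma)=q(e^{\lambda t}\sigma).
\]

\begin{definition}
A $\mc C^{1+\gamma}$ curve $\xi$ from an open interval into $\mX$ is \emph{transversal} if there is a $\mc C^{1+\gamma}$ function $t(s)$ such that $\varphi^{t(s)}\xi(s)\in\mK$ and $u(s)=\pi(\varphi^{t(s)}\xi(s))$ has nonzero derivative. A parameter $s$ is \emph{singular} if $\xi(s)\in W^s(0)$.
\end{definition}
A parameter is singular exactly when $g^nu(s)=0$ for some $n\ge0$. Since $g$ expands, singular parameters are dense. For almost every $x$, a short arc of $W^u(x)$ around $x$ is transversal. Indeed, it lies in $\mX$, and its tangent at $x$ is independent of the flow and stable directions.

\subsection{Lyapunov charts}
Since the flow is mixing, $f$ is ergodic. Denote its Oseledets lines by $E^u,E^c,E^s$, where $E^c$ is the flow direction. Fix $\chi\in(0,\chi_0\tau]$ such that $3\chi$ is smaller than the moduli of the nonzero exponents of $f$. Then fix $\epsilon>0$ sufficiently small in terms of $\chi$. A positive measurable function is \emph{tempered} if its logarithm at $f^jx$ is $o(|j|)$ for almost every $x$. Chart vectors $a=(a^u,a^c,a^s)$ carry the maximum norm $|a|$.

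\begin{proposition}[\cite{LY,BP}]\label{pr:charts}
The following hold almost everywhere.
\begin{enumerate}
\item There are a constant $L\ge2$ and measurable invertible matrices $C_x$ whose columns span $E^u,E^c,E^s$, with $\|C_xa\|\le|a|$ and $\|C_x^{-1}\|$ tempered. The matrix $C_{fx}^{-1}\rD f(x)C_x$ is diagonal, with entries of moduli in $[e^{2\chi},L-1]$, $[e^{-\epsilon},e^\epsilon]$ and $(0,e^{-2\chi}]$.
\item For any such family and any tempered $\ell_*$, there is a measurable $\ell(x)\ge\max\{1,\ell_*(x),\|C_x^{-1}\|\}$ with $\ell\circ f^{\pm1}\le e^\epsilon\ell$ and the following property. On the \emph{chart} $|a|\le1/\ell(x)$, the derivative of $a\mapsto C_{fx}^{-1}(f(x+C_xa)-fx)$ is within $\epsilon$ of that diagonal matrix.
\item The points whose $j$-th preimages lie in the charts at $f^{-j}x$ for all $j\ge0$, with coordinates $O(e^{-\chi j/2})$, form a smooth arc $\Wl(x)\subset W^u(x)$. In the chart it is a graph over the first axis with slope at most one. Each application of $f^{-1}$ contracts chart distances along these arcs by $e^{-\chi}$.
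\item For $w\in\Wl(x)$, let $T_w$ be the tangent line to $W^u(x)$ at $w$. The angle between $T_{f^{-j}w}$ and $T_{f^{-j}x}$ tends to zero, and
\[
\Delta(x,w)=\lim_{j\to\infty}\|\rD f^{-j}|_{T_w}\|\big/\|\rD f^{-j}|_{T_x}\|
\]
is positive and Lipschitz in $w$. The conditional measures on unstable manifolds are equivalent to arc length.
\end{enumerate}
\end{proposition}

We say that a point is \emph{typical} if it avoids the countably many invariant null sets that occur below. By (iv), for almost every $x$, arc-length almost every point of $W^u(x)$ is typical.

\section{Backward Distinguishability on Lorenz Attractors}\label{s:dist}
Throughout this section $h$ is not constant on $\mX$.

\subsection{Finite ambiguity}
The crossings of $\mbb S$ are not synchronized with the sampling clock. We therefore treat all sampling phases $\theta\in[0,\tau]$ together, and put
\[
H_\theta(x)=\big(h(\varphi^\theta f^{-j}x)\big)_{j=1}^N .
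\]

\begin{lemma}\label{le:window}
There are $N$, $c>0$ and a set $\mbb B$ with $\mu(\mbb B)>1/2$ such that $\|\rD H_\theta(x)v\|\ge c\|v\|$ for all $x\in\mbb B$, $v\in E^u(x)\oplus E^c(x)$ and $\theta\in[0,\tau]$.
\end{lemma}
\begin{proof}
Let $V(x)\subset E^u\oplus E^c$ be the common kernel of $\rD(h\circ f^{-j})(x)$, $j\ge1$. Then $V(fx)=\rD f(V(x)\cap\ker\rD h(x))$. So $\dim V$ does not increase along orbits and is constant almost everywhere. Hence $V$ is invariant and lies in $\ker\rD h$.

If $V\ne0$, then it contains $E^c$ or $E^u$ almost everywhere. Indeed, the chart slope of any other invariant line would tend to zero along orbits, contrary to recurrence. If $E^c\subset V$, then $h$ is constant along the orbits in $\mX$, hence on $\mX$. If $E^u\subset V$, then for almost every $x$ the sensor is constant on each $W^u(f^jx)$. Since $W^u(x)$ meets $W^s(0)$, we get $h(f^jx)\to h(0)$ as $j\to\infty$. The forward orbit accumulates everywhere in $\mX$, so again $h$ is constant on $\mX$. Thus $V=0$.

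Apply this to each sensor $h\circ\varphi^\theta$. For each $\theta$ we obtain a window length and a set of positive measure on which a uniform lower bound holds. The bound persists for nearby $\theta$, so finitely many such sets serve all of $[0,\tau]$. Almost every backward orbit visits each of them. Hence almost every $x$ has constants $N(x)$ and $c(x)$ valid for all $\theta$, and the lemma follows.
\end{proof}

We adapt the charts to this lemma. Shrink $\mbb B$, keeping $\mu(\mbb B)>1/2$, so that $\|C_x^{-1}\|$ is bounded on it. Multiply the third column of every $C_x$ by one small constant. Then $\rD H_\theta(x)C_x$ is uniformly bounded below, for $x\in\mbb B$, on the cone
\[
\mc Q=\{a:|a^s|\le\max(|a^u|,|a^c|)\}.
\]
By uniform continuity of $\rD H_\theta$, there are $\rho_0,c_H>0$ such that
\begin{equation}\label{eq:cone}
|a-\tilde a|\le c_H\|H_\theta(x+C_xa)-H_\theta(x+C_x\tilde a)\|
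\end{equation}
whenever $x\in\mbb B$, $|a|,|\tilde a|\le\rho_0$ and $a-\tilde a\in\mc Q$.
Let $n_{\mbb B}(x)=\min\{j\ge1:f^jx\in\mbb B\}$. The ergodic theorem gives $n_{\mbb B}(f^jx)=o(|j|)$. We may therefore choose $\ell\ge\max\{1/\rho_0,L^{n_{\mbb B}}\}$.

\begin{lemma}\label{le:track}
Let $x$ be typical, $v\in\mR^3$, $\theta\in[0,\tau]$ and $n\ge0$. Put
\[
a_j=C_{f^jx}^{-1}(f^jv-f^jx),\qquad d_j=c_H\|H_\theta(f^jv)-H_\theta(f^jx)\| .
\]
Suppose that $|a_0|\le\ell(x)^{-3}$ and $d_j\le\ell(f^jx)^{-3}$ for $0\le j\le n$. Then for these $j$ the vector $a_j$ lies in its chart, and
\begin{equation}\label{eq:track}
|a_j|\le\ell(f^ix)\max\{d_i,\,e^{-\chi i}|a_0|\},
\end{equation}
where $i$ is the last time in $[0,j]$ with $f^ix\in\mbb B$, or $i=0$ if there is none.
\end{lemma}
\begin{proof}
Inside the charts we have $|a_{j+1}|\le L|a_j|$ and $|a^s_{j+1}|\le e^{-\chi}|a_j|$, and $\mc Q$ is forward invariant. Call $i$ marked if $i=0$ or $f^ix\in\mbb B$. Suppose that $i$ is marked and that $a_0,\dots,a_i$ lie in their charts. We claim that
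\[
|a_i|\le\max\{d_i,e^{-\chi i}|a_0|\}\le\ell(f^ix)^{-3}.
\]
The second inequality holds because $3\epsilon\le\chi$. The first is trivial for $i=0$. For $i>0$ it follows from \eqref{eq:cone} if $a_i\in\mc Q$. If $a_i\notin\mc Q$, then no earlier vector lies in $\mc Q$, and so $|a_i|\le e^{-\chi i}|a_0|$.

For $j$ up to and including the next marked time, $L^{j-i}\le\ell(f^ix)$ and hence $\ell(f^jx)\le\ell(f^ix)^2$. Step by step,
\[
|a_j|\le L^{j-i}|a_i|\le\ell(f^ix)^{-2}\le\ell(f^jx)^{-1}.
\]
This proves \eqref{eq:track} and continues the induction.
\end{proof}

\begin{theorem}\label{th:finite}
Under Assumption \ref{as:lorenz}, for every $\tau>0$, every $\mc C^1$ sensor that is not constant on $\mX$ has a finite ambiguity $k$. Almost everywhere, $\mF(fx)=f\mF(x)$, and distinct points of $\mF(x)$ are neither forward nor backward asymptotic.
\end{theorem}
\begin{proof}
Choose $\ell_0$ so that $\mbb G=\{\ell\le\ell_0\}$ has positive measure. Cover $\mX$ by $M$ cells of diameter at most $\ell_0^{-4}$. Let $x,\tilde x$ be typical with the same past. Suppose that $f^{-n}x$ and $f^{-n}\tilde x$ lie in $\mbb G$ and in one cell for infinitely many $n$. Apply Lemma \ref{le:track} from time $-n$ to time $0$, with $\theta=0$ and all $d_j=0$. Letting $n\to\infty$ gives $x=\tilde x$.

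Consequently, among any $M'$ distinct typical points with the same past, at most $M$ lie in $\mbb G$ at each sufficiently remote past time. Averaging over time gives $M'\mu(\mbb G)\le M$. So the conditional measures $\mu_x$ given $Y$ are finitely supported, and $w(x)=\mu_x(\{x\})$ is positive almost everywhere.

Since $Y(fx)=(h(x),Y(x))$, the measure $f^{-1}_*\mu_{fx}$ is $\mu_x$ conditioned on $\{h=h(x)\}$. Thus $w\circ f\ge w$, and $w$ is constant by ergodicity. Hence $\mu_x$ is uniform on $k=1/w$ points and the conditioning removes none of them. This gives $\mF(fx)=f\mF(x)$.

If $k\ge2$, the smallest distance between two points of $\mF(x)$ is a positive measurable function. By recurrence it does not tend to zero along typical orbits, in either time direction.
\end{proof}

In particular, the points of $\mF(x)$ have the same outputs at all sampling times, past and future. For almost every $x$ they are all typical.

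\subsection{Indistinguishable unstable curves}
A priori, $\mF$ is only measurable. The next lemma shows that it is smooth along unstable manifolds.

\begin{lemma}\label{le:match}
For almost every $x$ and every $\tilde x\in\mF(x)$, there is a $\mc C^{1+\gamma}$ diffeomorphism $\phi$ from an arc of $W^u(x)$ around $x$ onto an arc of $W^u(\tilde x)$, with $\phi(x)=\tilde x$. It satisfies $\phi(w)\in\mF(w)$ for almost every $w$, and $h\circ f^j\circ\phi=h\circ f^j$ for all $j\in\mbb Z$.
\end{lemma}
\begin{proof}
By Lusin's theorem there is a compact set $\mbb G$ with $\mu(\mbb G)>2/3$ on which $\ell$ is bounded and $\mF$ is continuous in the Hausdorff metric. Let $w\in\Wl(x)$ be typical. For infinitely many $n$, the points $f^{-n}x$, $f^{-n}\tilde x$ and $f^{-n}w$ all lie in $\mbb G$. Along these times $\dist(f^{-n}\tilde x,f^{-n}\mF(w))\to0$. Since $\mF(w)$ is finite, one point $v\in\mF(w)$ satisfies $\|f^{-n}v-f^{-n}\tilde x\|\to0$ along a subsequence.

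Below, constants may depend on $x$ and $\tilde x$, but not on $w$. For all $j\ge0$,
\[
\|H_0(f^{-j}v)-H_0(f^{-j}\tilde x)\|=\|H_0(f^{-j}w)-H_0(f^{-j}x)\|\le Ce^{-\chi j}\|w-x\|.
\]
If $w$ lies in a sufficiently short arc $\mbb A$ around $x$, then Lemma \ref{le:track} applies along the orbit of $\tilde x$ from time $-n$ to time $0$. Letting $n\to\infty$ along the subsequence, we find that each $f^{-j}v$ lies in the chart at $f^{-j}\tilde x$, with coordinates at most $Ce^{-\chi j/2}\|w-x\|$. Hence $v\in\Wl(\tilde x)$ and $\|v-\tilde x\|\le C\|w-x\|$. Shorten $\mbb A$ so that all these $v$ stay away from the ends of $\Wl(\tilde x)$.

For infinitely many $j$, both $f^{-j}x$ and $f^{-j}\tilde x$ lie in $\mbb B$. For such $j$, \eqref{eq:cone} shows that $H_0\circ f^{-j}$ is a $\mc C^1$ embedding of each of $\Wl(x)$ and $\Wl(\tilde x)$. Typical points are dense in $\mbb A$, so the image of $\mbb A$ lies in the image of $\Wl(\tilde x)$. Therefore $w\mapsto v$ extends to the $\mc C^1$ embedding
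\[
\phi=\big(H_0\circ f^{-j}|_{\Wl(\tilde x)}\big)^{-1}\circ H_0\circ f^{-j}
\]
of $\mbb A$. By continuity, $\phi$ is independent of $j$ and preserves all outputs. Its derivative satisfies
\[
\|\rD\phi(w)\|=\frac{\|\rD f^{-j}|_{T_w}\|}{\|\rD f^{-j}|_{T_{\phi w}}\|}\cdot
\frac{\|\rD H_0|_{T_{f^{-j}w}}\|}{\|\rD H_0|_{T_{f^{-j}\phi w}}\|}.
\]
Divide by the same identity at $w=x$ and let $j\to\infty$. The factors containing $H_0$ cancel in the limit, because they are bounded away from zero and $\rD H_0$ is uniformly continuous. Thus
\[
\|\rD\phi(w)\|=\|\rD\phi(x)\|\,\Delta(x,w)/\Delta(\tilde x,\phi w),
\]
which is Lipschitz in $w$.
\end{proof}

We also need a forward version of Lemma \ref{le:track} that is uniform over a stable fiber and over sampling phases.

\begin{lemma}\label{le:lock}
For Lebesgue almost every $u\in[-1,1]$ there is $\eta(u)>0$ with the following property. Let $p\in\mK_u$ and $\tilde p\in\mX$ with $\dist(\tilde p,\mK_u)\le\eta(u)$. If $h(\varphi^tp)=h(\varphi^t\tilde p)$ for all $t$ in some coset of $\tau\mbb Z$, then $\|\varphi^tp-\varphi^t\tilde p\|\to0$ as $t\to\infty$.
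\end{lemma}
\begin{proof}
For almost every $u$ there are $p_0\in\mK_u$ and $t_0\ge0$ such that $\varphi^{t_0}p_0$ is typical. Put $t_1=t_0+j_0\tau$, $x=\varphi^{t_1}p_0$ and $v=\varphi^{t_1}\tilde p$. Choose $\theta\in[0,\tau]$ so that $t_1+\theta$ lies in the coset. Then $H_\theta(f^jv)=H_\theta(f^j\varphi^{t_1}p)$. By \eqref{eq:contract}, in the notation of Lemma \ref{le:track},
\[
d_j\le Ce^{-\chi(j_0+j)},\qquad \|v-x\|\le Ce^{-\chi j_0}+C(j_0)\,\eta(u).
\]
Also $\ell(f^jx)\le Ce^{\epsilon(j_0+j)}$. Take $j_0$ large and then $\eta(u)$ small. Lemma \ref{le:track} then applies for all $n$, and \eqref{eq:track} tends to zero. So $\tilde p$ is forward asymptotic to $p_0$, and hence to $p$.
\end{proof}

\subsection{Passage near the equilibrium}\label{ss:equilibrium}
Let $s_0$ be a singular parameter of a transversal curve $\xi$. The curve crosses $W^s(0)$ transversally there. Once it has flowed into a linearizing neighborhood of $0$, its unstable coordinate has a simple zero at $s_0$. Hence there is a number $\omega\ne0$, the \emph{weight} of $\xi$ at $s_0$, such that
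\begin{equation}\label{eq:weight}
\lim_{t\to\infty}\varphi^t\xi(s_0+e^{-\lambda t}\sigma)=q(\omega\sigma)
\end{equation}
locally uniformly in $\sigma\in\mR$.

Consider first curves in $\mK$ that are parametrized by $\pi$. By \eqref{eq:contract}, they all have the same weight $c_*\ne0$ at the parameter $0$. Flowing a general curve to such a curve gives
\begin{equation}\label{eq:Omega}
\omega=c_*\,u'(s_0)\,e^{-\lambda t(s_0)}\,\Omega(u(s_0)),\qquad
\Omega(u)=(g^n)'(u)\,e^{-\lambda r_n(u)}\quad\text{when }g^nu=0 .
\end{equation}
In particular $\Omega(0)=1$. Objects attached to a second curve $\tilde\xi$ will carry a tilde.

\begin{lemma}\label{le:singular}
Suppose that Assumption \ref{as:gap} holds and that $h\circ q$ is not constant. Let $\xi,\tilde\xi$ be transversal curves with $h\circ f^n\circ\xi=h\circ f^n\circ\tilde\xi$ for all $n\ge0$. Then they have the same singular parameters, and $\tilde\omega=\pm\omega$ at each of them. The minus sign is possible only if $h\circ q$ is even.
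\end{lemma}
\begin{proof}
Suppose that $0$ is singular for $\xi$ but not for $\tilde\xi$. Choose $\sigma$ with $d=|h(q(\omega\sigma))-h(0)|>0$, and put $s_n=e^{-\lambda n\tau}\sigma$. By \eqref{eq:weight} and the equality of outputs,
\begin{equation}\label{eq:separate}
|h(f^n\tilde\xi(s_n))-h(f^n\tilde\xi(0))|\longrightarrow d .
\end{equation}
We show that an orbit which keeps returning to $\mbb S$ cannot separate from its neighbors this fast.

The points $u_i=g^i\tilde u(0)$ are all nonzero. Put $t_i=r_i(u_0)$ and fix $t_*>0$. For large $j$, let $n$ be the least integer with $n\tau\ge\tilde t(0)+t_j+t_*$. Let $\mJ$ be the interval between $u_0$ and $\tilde u(s_n)$, so that $|\mJ|\le Ce^{-\lambda t_j}$.

Assume inductively, for some $i<j$, that $g^i$ is defined on $\mJ$ and that $|r_i-t_i|\le1$ there. Assumption \ref{as:gap} gives $|g^i\mJ|\le Ce^{\bar\lambda t_i-\lambda t_j}$. Assumption \ref{as:lorenz}(iii) gives $|u_i|\ge ce^{-\lambda(t_{i+1}-t_i)}$. Hence
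\[
\frac{|g^i\mJ|}{|u_i|}\le Ce^{-(\lambda-\bar\lambda)t_i-\lambda(t_j-t_{i+1})}
\le Ce^{-(\lambda-\bar\lambda)r_{\min}(j-1)}=:\delta_j .
\]
For large $j$, the interval $g^i\mJ$ therefore avoids $0$, and $r$ varies on it by at most $C\delta_j^\gamma$. Since $j\delta_j^\gamma\to0$, the induction reaches $i=j$. It gives $\sup_{\mJ}|r_j-t_j|\to0$ and $|g^j\mJ|\le Ce^{-(\lambda-\bar\lambda)t_j}\to0$.

So the orbits of $\tilde\xi(0)$ and $\tilde\xi(s_n)$ reach $\mK$ at times $\tilde t(0)+t_j+o(1)$, at points whose images under $\pi$ differ by $o(1)$. Compactness of $\mK$ and \eqref{eq:contract} give
\[
\limsup_{j\to\infty}\|f^n\tilde\xi(s_n)-f^n\tilde\xi(0)\|\le Ce^{-\chi_0t_*},
\]
with $C$ independent of $t_*$. For large $t_*$ this contradicts \eqref{eq:separate}. Exchanging the two curves shows that their singular parameters agree.

At a common singular parameter, \eqref{eq:weight} gives $h(q(\omega\sigma))=h(q(\tilde\omega\sigma))$ for all $\sigma$. If $|\tilde\omega|\ne|\omega|$, then iterating this identity toward $\sigma=0$ makes $h\circ q$ constant. If $\tilde\omega=-\omega$, then the identity says that $h\circ q$ is even.
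\end{proof}

The next two lemmas involve neither the sensor nor the sampling period. The first enlarges a small interval with only a logarithmic loss, whatever the recurrence of $W^u(0)$ may be.

\begin{lemma}\label{le:growth}
There is $\delta>0$ with the following property. Fix $C_0>0$. For every sufficiently small $a>0$ there are an interval $\mJ\subset(0,a)$ and an integer $n$ such that $g^n|_{\mJ}$ is a diffeomorphism and $|g^n\mJ|\ge\delta/3$. Moreover, as $a\to0$,
\[
\sup\big\{|g^nu-g^n\tilde u|+|r_n(u)-r_n(\tilde u)|:\ u\in\mJ,\ |\tilde u-u|\le C_0a^{1+\gamma}\big\}\longrightarrow0 .
\]
\end{lemma}
\begin{proof}
Start from $\mI_0=(0,a)$. If $\dist(\mI_j,0)\ge|\mI_j|^{1/2}$, call the step \emph{free} and put $\mJ_j=\mI_j$. Otherwise call it \emph{close}, and choose an interval $\mJ_j\subset\mI_j$ of length $|\mI_j|/4$ at distance at least $|\mI_j|/4$ from $0$. Put $\mI_{j+1}=g\mJ_j$, and stop at the first $n$ with $|\mI_n|\ge\delta$.

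In a close step, $|u|\le2|\mI_j|^{1/2}$ on $\mJ_j$. Since $g'(u)\ge c|u|^{\nu-1}$, for small $\delta$ we get
\[
|\mI_{j+1}|\ge c|\mI_j|^{(1+\nu)/2}\ge(\varrho/c_1)\,|\mI_j|^{\nu_1},\qquad \nu_1=(3+\nu)/4<1 .
\]
A run of $i$ free steps multiplies the length by at least $c_1\varrho^i$. Hence the procedure stops, $n\le C\log(1/a)$, and $|\mI_j|\le C\varrho^{j-n}$. From one close step to the next, $\log(1/|\mI_j|)$ is multiplied by at most $\nu_1$. So there are at most $C\log\log(1/a)$ close steps.

The oscillation of $\log g'$ on $\mJ_j$ is at most $C$ in a close step. In a free step it is at most $C(|\mI_j|^{1/2}+|\mI_j|^\gamma)$, and these terms have a bounded sum. Let $\hat\mJ$ be the interval of points $u$ with $g^ju\in\mJ_j$ for all $j<n$, so that $g^n\hat\mJ=\mI_n$. Multiplying the one-step estimates gives
\[
(g^j)'\le(\log(1/a))^C\,|\mI_j|/a\quad\text{on }\hat\mJ,\qquad 0\le j\le n .
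\]
Let $\mJ\subset\hat\mJ$ be the preimage of the middle third of $\mI_n$. Its distance from the ends of $\hat\mJ$ is at least $\frac a3(\log(1/a))^{-C}$. For small $a$, the points $u,\tilde u$ in the statement therefore both lie in $\hat\mJ$, and $|g^ju-g^j\tilde u|\le a^{\gamma/2}|\mI_j|$ for $j\le n$. Since $\dist(\mJ_j,0)\ge|\mI_j|/4$, we conclude that $|r_n(u)-r_n(\tilde u)|\le Cna^{\gamma^2/2}\to0$.
\end{proof}

\begin{lemma}\label{le:sync}
Suppose that Assumption \ref{as:gap} holds. Let $\xi,\tilde\xi$ be transversal curves with the same singular parameters. Suppose that $|\tilde\omega|=|\omega|$ at all of them, and that $\tilde\omega=\omega$ at one of them. Then there are an interval $\mJ_*\subset[-1,1]$, $\mc C^1$ embeddings $s_i$ of $\mJ_*$ into the parameter interval, and functions $t_i$ such that, for every $u\in\mJ_*$,
\[
\varphi^{t_i(u)}\xi(s_i(u))\in\mK_u,\qquad
\lim_{i\to\infty}\dist\big(\varphi^{t_i(u)}\tilde\xi(s_i(u)),\mK_u\big)=0 .
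\]
\end{lemma}
\begin{proof}
Work near the distinguished singular parameter. Choose $t$ and $\tilde t$ so that both curves hit the fiber over $0$ at that parameter. Reparametrize both curves by $u(s)$, which multiplies their weights by the same factor. Then $\xi(s)$ reaches $\mK_s$ at time $t(s)$, and $\tilde\xi(s)$ reaches $\mK_{\psi(s)}$ at time $\tilde t(s)$. Here $\psi$ is a $\mc C^{1+\gamma}$ local diffeomorphism with $\psi(0)=0$.

By hypothesis and \eqref{eq:Omega}, $\psi$ and $\psi^{-1}$ preserve the set $\bigcup_ng^{-n}(0)$ near $0$, and on that set
\begin{equation}\label{eq:cocycle}
\Omega(s)=\rho(s)\,\Omega(\psi(s)),\qquad \rho=|\psi'|\,e^{-\lambda(\tilde t-t)} .
\end{equation}
The function $\rho$ is H\"older, and $s=0$ gives $\rho(0)=1$. Equality of the signed weights at $0$ gives $\psi'(0)>0$.

Suppose that $\psi'(0)<1$, and take a small singular $s\ne0$. Then $\psi^i(s)\to0$ geometrically, so $\prod_i\rho(\psi^i(s))$ converges to a positive finite limit. By \eqref{eq:cocycle}, $\Omega(\psi^i(s))$ stays away from zero. But Assumption \ref{as:gap} gives
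\[
\Omega(u)\le Ce^{-(\lambda-\bar\lambda)r(u)}\longrightarrow0\qquad(u\to0,\ u\ne0),
\]
a contradiction. The same argument for $\psi^{-1}$ excludes $\psi'(0)>1$. Thus $\psi'(0)=1$, and $\rho(0)=1$ forces $\tilde t(0)=t(0)$. It follows that
\[
|\psi(s)-s|\le C_0|s|^{1+\gamma},\qquad \tilde t(s)-t(s)\to0\quad(s\to0).
\]
Apply Lemma \ref{le:growth} along a sequence $a_i\to0$, obtaining intervals $\mJ^{(i)}$ and integers $n_i$. After passing to a subsequence, the intervals $g^{n_i}\mJ^{(i)}$ contain a common interval $\mJ_*$. Let $s_i:\mJ_*\to\mJ^{(i)}$ be the inverse of $g^{n_i}$, and put $t_i=(t+r_{n_i})\circ s_i$. Then $\xi(s_i(u))$ reaches $\mK_u$ at time $t_i(u)$, while $\tilde\xi(s_i(u))$ reaches $\mK_{u+o(1)}$ at time $t_i(u)+o(1)$. Compactness of $\mK$ finishes the proof.
\end{proof}

\subsection{Determination of the ambiguity}
Put $S=\operatorname{diag}(-1,-1,1)$. We call the flow \emph{symmetric} if $S$ commutes with it, preserves $\mu$, and satisfies $Sq(\sigma)=q(-\sigma)$.

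\begin{theorem}\label{th:main}
Suppose that Assumptions \ref{as:lorenz} and \ref{as:gap} hold. Let $\tau>0$, and let $h$ be a $\mc C^1$ sensor that is not constant on $W^u(0)$.
\begin{enumerate}
\item The ambiguity satisfies $k\le2$, and $k=1$ unless $h\circ q$ is even.
\item If the flow is symmetric, then $k=2$ if and only if $h\circ S=h$ on $\mX$. In that case $\mF(x)=\{x,Sx\}$ almost everywhere.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $x$ as in Lemma \ref{le:match}, and write $\mF(x)=\{x^{(1)},\dots,x^{(k)}\}$ with $x^{(1)}=x$. That lemma gives transversal curves $\xi_l$ in $W^u(x^{(l)})$, defined on a common interval. They have the same outputs at all sampling times, and $\xi_l(s)\in\mF(\xi_1(s))$ for almost every $s$. By Lemma \ref{le:singular} they have the same singular parameters and the same absolute weights. Fix one singular parameter $s_0$. We claim that the $k$ weights at $s_0$ are distinct.

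Suppose that $\xi_l$ and $\xi_{l'}$ have the same weight there, and apply Lemma \ref{le:sync} to them. For almost every $u\in\mJ_*$, Lemma \ref{le:lock} shows that $\xi_l(s_i(u))$ and $\xi_{l'}(s_i(u))$ are forward asymptotic once $i$ is large. So for some $i$ this happens on a non-null set of $u$. Hence $\xi_l(s)$ and $\xi_{l'}(s)$ are forward asymptotic for a non-null set of $s$.

For almost every $s$, both points belong to $\mF(\xi_1(s))$ and $\xi_1(s)$ is typical. By Theorem \ref{th:finite}, $\xi_l(s)=\xi_{l'}(s)$ for some $s$. Thus $x^{(l)}$ and $x^{(l')}$ are backward asymptotic, and Theorem \ref{th:finite} gives $l=l'$. This proves the claim. Together with Lemma \ref{le:singular}, it proves (i).

(ii) Suppose that $k=2$. The weights of $\xi_1$ and $\xi_2$ at $s_0$ are opposite. We may assume that $Sx^{(2)}$ is typical, and that the parameter interval was chosen so short that $S\xi_2$ is transversal. By \eqref{eq:weight}, $S$ preserves singular parameters and reverses the signs of weights. So Lemma \ref{le:sync} applies to $\xi_1$ and $S\xi_2$.

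Fix $u\in\mJ_*$. Pass to a subsequence along which the two points in that lemma converge, as does $t_i(u)$ modulo $\tau$. We obtain $p,\tilde p\in\mK_u$ and $\theta\in\mR$ with
\[
h(\varphi^{\theta+j\tau}p)=h(S\varphi^{\theta+j\tau}\tilde p)\qquad(j\in\mbb Z).
\]
For almost every $u$, the fiber $\mK_u$ meets the flow orbit of a typical point. The sequence $\varphi^{\theta+j\tau}p$, $j\ge0$, then accumulates at every point of $\mX$, whatever $\theta$ is. By \eqref{eq:contract}, $h=h\circ S$ on $\mX$.

Conversely, suppose that $h\circ S=h$ on $\mX$. Then $S$ preserves both $\mu$ and $Y$, so $Sx\in\mF(x)$ almost everywhere. The fixed set of $S$ is closed and invariant and does not contain $\mX$, so it is null by ergodicity. Hence $k\ge2$, and (i) gives $\mF(x)=\{x,Sx\}$.
\end{proof}

\begin{remark}\label{re:null}
A null set must be allowed in Theorem \ref{th:main}. A smooth sensor can satisfy its hypothesis and still be constant on a periodic orbit, all of whose points are then indistinguishable.
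\end{remark}

\section{Existence and Data-Driven Computation of KKL Observers}\label{s:kkl}
Once distinguishability is known, observers follow by established arguments. For a stable pair $(A,b)$, define the best achievable error
\[
R(A,b)=\int\|x-\mathrm E_\mu[x\mid\zeta]\|^2\,\mathrm d\mu .
\]
It vanishes exactly when some Borel map $\zeta^\dagger$ satisfies $\zeta^\dagger\circ\zeta=\mathrm{id}$ almost everywhere.

\subsection{Existence}
The \emph{deep} KKL observer of \cite{BABS,Tang} is a cascade of $m$ copies of the filter $z_{t+1}=\beta z_t+(1-\beta)y_t$. Part (ii) below uses the generic-pole argument of \cite{AP,BAS}, with one of the two states held fixed as in \cite{BGS}.

\begin{theorem}\label{th:kkl}
Suppose that the sensor has ambiguity one.
\begin{enumerate}
\item For every $\beta\in(0,1)$, the error $R$ of the deep observer tends to zero as $m\to\infty$.
\item Let $m>\dim_H\mX$. Let $\beta_0\in(0,1)$ satisfy $\|f^{-j}x-f^{-j}\tilde x\|\le C\beta_0^{-j}\|x-\tilde x\|$ on $\mX$ for all $j\ge0$. For Lebesgue almost every $(\beta_1,\dots,\beta_m)\in(0,\beta_0)^m$, the pair $A=\operatorname{diag}(\beta_1,\dots,\beta_m)$, $b=(1,\dots,1)^\top$ has $R(A,b)=0$.
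\end{enumerate}
\end{theorem}
\begin{proof}
The function $G_x(\beta)=\sum_{j\ge0}\beta^jh(f^{-j-1}x)$ is holomorphic in the unit disk and determines $Y(x)$.

(i) The components of $\zeta$ are $(1-\beta)^{i+1}G_x^{(i)}(\beta)/i!$ for $0\le i<m$. Taken over all $i$, they determine $G_x$, and hence $x$ almost everywhere. The martingale convergence theorem gives the claim.

(ii) Fix $x$ and put $P(\tilde x,\beta)=G_{\tilde x}(\beta)-G_x(\beta)$. Every $\beta$-derivative of $P$ is Lipschitz in $\tilde x\in\mX$, locally uniformly for $|\beta|<\beta_0$. If $Y(\tilde x)\ne Y(x)$, then every zero of $P(\tilde x,\cdot)$ is a simple zero of some $\partial_\beta^iP$. Near such a point, the zero set of $\partial_\beta^iP$ is the graph of a Lipschitz function on a subset of $\mX$. Countably many such graphs cover all these zeros.

Therefore the tuples of poles for which $\zeta(\tilde x)=\zeta(x)$, for some $\tilde x$ with a different past, lie in countably many Lipschitz images of subsets of $\mX$. They form a null set in $\mR^m$. The set of all such bad combinations of $x$ and poles is $\sigma$-compact, so Fubini's theorem applies. For almost every tuple, $\zeta$ is then injective on a set of full measure.
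\end{proof}

\subsection{Estimation using a single long orbit}
We use a version of the single-orbit regression of \cite{Tang}. Record $x_0,\dots,x_{n-1}$ and run the filter \eqref{eq:kkl} on their outputs. Let $\mc N_\kappa$ be the reproducing kernel Hilbert space of a Gaussian kernel on $\mR^m$. For $\alpha>0$, define
\begin{equation}\label{eq:krr}
\zeta^\dagger_{n,\alpha}=\mathop{\mathrm{argmin}}_{D\in\mc N_\kappa^3}\
\frac1n\sum_{t<n}\|D(z_t)-x_t\|^2+\alpha\|D\|^2_{\mc N_\kappa^3}.
\end{equation}

\begin{theorem}\label{th:krr}
Let $(A,b)$ be stable. For Lebesgue almost every training state $x_0$ and operating state $\tilde x_0$ in the basin of $\mX$, and for all initial filter states $z_0,\tilde z_0$,
\[
\lim_{\alpha\to0}\ \lim_{n\to\infty}\ \lim_{T\to\infty}\ \frac1T\sum_{t<T}\|\zeta^\dagger_{n,\alpha}(\tilde z_t)-\tilde x_t\|^2=R(A,b).
\]
\end{theorem}
\begin{proof}
Take an orbit that equidistributes to $\mu$ under the flow, and let $\mu'$ be a limit point of its sampled empirical measures. Then $\mu=\tau^{-1}\int_0^\tau\varphi^t_*\mu'\,\mathrm dt$ is an average of $f$-invariant measures. Since $\mu$ is $f$-ergodic, $\mu'=\mu$.

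For large $t$, the filter state $z_t$ is uniformly approximated by a continuous function of finitely many preceding states. So the empirical measures of $(x_t,z_t)$ converge to $(\mathrm{id},\zeta)_*\mu$, for both orbits. The feature map of the kernel is bounded and continuous. Hence the empirical covariance and cross-covariance operators converge in norm, and $\zeta^\dagger_{n,\alpha}$ converges uniformly to the population ridge minimizer. As $\alpha\to0$, the error of that minimizer tends to the infimum over $\mc N_\kappa^3$. This infimum is $R(A,b)$, because $\mc N_\kappa$ is dense in $\mc L^2_{\zeta_*\mu}$ \cite{SC}.
\end{proof}

\section{The Classical Lorenz System}\label{s:classical}
We now turn to
\begin{equation}\label{eq:lorenz}
\dot x_1=10(x_2-x_1),\qquad \dot x_2=x_1(28-x_3)-x_2,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .
\end{equation}
Here $\lambda=(\sqrt{1201}-11)/2>11.8$, $\lambda_{ss}=-11-\lambda$ and $\lambda_s=-8/3$.

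We use the published fact that the attractor of \eqref{eq:lorenz} satisfies Assumption \ref{as:lorenz}. It rests on Tucker's computer-assisted theorem \cite{Tucker}. The $\mc C^{1+\gamma}$ stable foliation and the regularity of $g$ and $r$ are established in \cite{AMV,AM16,AM17}. For the remaining properties of $g$ and those of $\mu$, see \cite{LMP,APPV}. We also use that $\mX$ meets the strong stable manifold of the origin only at the origin \cite{MPP}.

The flow is symmetric. Indeed, $S$ commutes with it and reverses the unstable eigenvector. The transitive attractors $\mX$ and $S\mX$ both contain $0$, so they coincide. Uniqueness of the physical measure then gives $S_*\mu=\mu$.

\subsection{Verification of the expansion bound}
The following estimate is of the kind used to bound the dimension of the attractor; compare \cite{DG}.

\begin{lemma}\label{le:gap}
System \eqref{eq:lorenz} satisfies Assumption \ref{as:gap} with $\bar\lambda=10.2$. Moreover, $\dim_H\mX\le5/2$, and one may take $\beta_0=e^{-23.8\tau}$ in Theorem \ref{th:kkl}.
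\end{lemma}
\begin{proof}
The function $U=x_2^2+(x_3-28)^2$ satisfies
\[
\tfrac12\dot U=-x_2^2-\tfrac83x_3(x_3-28)\le-U+\tfrac{16}{15}\cdot28^2 .
\]
So $\mX$ lies in the convex cylinder $U\le29^2$. Put $e_0=\sqrt{2.9}$ and use the coordinates $(e_0x_1,x_2,x_3)$. Write $w=(w_1,w_\perp)$ for a tangent vector. On the cylinder,
\begin{align*}
w^\top\rD f_{\mathsf c}\,w
&=-10w_1^2-w_2^2-\tfrac83w_3^2+w_1\Big(10e_0w_2+\frac{(28-x_3)w_2+x_2w_3}{e_0}\Big)\\
&\ge-10w_1^2-\tfrac83\|w_\perp\|^2-2\sqrt{290}\,|w_1|\,\|w_\perp\|\\
&\ge-\Big(\tfrac{19}3+\sqrt{\tfrac{121}9+290}\Big)\|w\|^2\ \ge\ -23.8\,\|w\|^2 .
\end{align*}
By convexity, distances in $\mX$ grow backward in time at rate at most $23.8$, which gives $\beta_0$.

Let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the singular values of $\rD\varphi^t$ on $\mX$. Then $\sigma_3\ge e^{-23.8t}$ and $\sigma_1\sigma_2\sigma_3=e^{-41t/3}$. Hence $\sigma_1\sigma_2\le e^{10.2t}$. If $\Pi$ is the return map and $v$ is tangent to $\mbb S$ at a point of $\mK$, then $\rD\Pi^nv\wedge f_{\mathsf c}=(\wedge^2\rD\varphi^{r_n})(v\wedge f_{\mathsf c})$. Uniform transversality on $\mK$ gives $(g^n)'\le Ce^{10.2r_n}$.

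Finally, $\sigma_1\sigma_2\sigma_3^{1/2}\le e^{(11.9-41/3)t}<1$ for $t>0$. The Douady--Oesterl\'e theorem \cite{DO} then gives $\dim_H\mX\le5/2$.
\end{proof}

\subsection{Analytic sensors}
\begin{lemma}\label{le:analytic}
For \eqref{eq:lorenz}, a real-analytic function on $\mR^3$ that vanishes on $W^u(0)$ vanishes identically.
\end{lemma}
\begin{proof}
Suppose that $h\not\equiv0$ vanishes on $W^u(0)$. Let $\mbb A$ be the common zero set of $h$ and all its Lie derivatives along $f_{\mathsf c}$. This is a closed, flow-invariant analytic set with empty interior, and it contains $W^u(0)$. Let $u\in(0,1)$.

First, $\mbb A$ does not contain the fiber $\pi^{-1}(u)$. Otherwise, by invariance, it would contain the fibers over all iterated preimages of $u$. These preimages are dense by Assumption \ref{as:lorenz}(iv), so $\mbb A$ would have interior. Strong stable manifolds of an analytic flow are analytic curves. Hence $\mbb A\cap\pi^{-1}(u)$ has no accumulation point in the fiber.

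Second, $\mX\not\subset\mbb A$, because the compact set $\mK_u$ is infinite. To see this, note that $g^2((0,1))\supset(0,1)$. So among any $2M$ disjoint open intervals, at least $M$ cover $(0,1)$ at a common time $n$. Then $u$ has at least $M$ preimages under $g^n$. The return map is injective on $\mK$, so $\mK_u$ has at least $M$ points.

It follows that $\mbb A\cap\pi^{-1}((0,1))$ contains no arc. Such an arc could not lie in one fiber, so it would meet the fibers over an interval. It would then contain a point with $\omega$-limit set $\mX$, forcing $\mX\subset\mbb A$. A two-dimensional regular piece of $\mbb A$ close to $\pi^{-1}((0,1))$ would flow onto such an arc. So $\mbb A$ has local dimension one at each of its points in $\pi^{-1}((0,1))$.

One branch of $W^u(0)$ meets the fiber over $g(1)\in(0,1)$. By invariance, the whole branch lies in the set where $\mbb A$ has local dimension one. That set is semianalytic, and its intersection with a ball is a finite union of points and semianalytic arcs of finite length \cite{BM}. The branch therefore converges in forward time to an equilibrium in $\mX$, namely the origin, and it does so along a semianalytic arc.

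The ratio $\lambda_{ss}/\lambda_s$ is irrational. By Poincar\'e's theorem, the flow on the local stable manifold of the origin is analytically linearizable. In linearizing coordinates, an orbit off the axes satisfies $|\eta_2|=c|\eta_1|^{\lambda_{ss}/\lambda_s}$. This is incompatible with the Puiseux expansion of a semianalytic arc. So the branch ends in one of the two axes. One axis is the strong stable manifold, which meets $\mX$ only at $0$. The other is the $x_3$-axis, whose nonzero points have unbounded backward orbits. Both cases are impossible.
\end{proof}

\begin{theorem}\label{th:classical}
Consider \eqref{eq:lorenz} with its physical measure and any sampling period $\tau>0$. Let $h$ be a non-constant real-analytic function on $\mR^3$, or more generally a $\mc C^1$ function that is not constant on $W^u(0)$.
\begin{enumerate}
\item If $h\circ S=h$ on $\mX$, then the past samples determine almost every state $x$ exactly up to the pair $\{x,Sx\}$.
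\item Otherwise the past samples determine almost every state. For almost every triple of poles in $(0,e^{-23.8\tau})^3$, the third-order diagonal KKL observer has a Borel readout with $\zeta^\dagger\circ\zeta=\mathrm{id}$ almost everywhere. For these poles the limiting error of \eqref{eq:krr} in Theorem \ref{th:krr} is zero.
\end{enumerate}
For analytic $h$, case (i) occurs if and only if $h(-x_1,-x_2,x_3)\equiv h(x_1,x_2,x_3)$.
\end{theorem}
\begin{proof}
By Lemma \ref{le:analytic}, a non-constant analytic sensor is not constant on $W^u(0)$. By Lemma \ref{le:gap}, Theorem \ref{th:main} applies, and in case (ii) so do Theorems \ref{th:kkl} and \ref{th:krr} with $m=3$. The last assertion is Lemma \ref{le:analytic} applied to $h\circ S-h$.
\end{proof}

\begin{remark}
The experiments in \cite{Tang} use $h=x_2$ and $\tau=0.01$. This sensor falls under case (ii), and almost any three poles in $(0,0.78)$ suffice. For the repeated pole $\beta=0.9$ used there, Theorem \ref{th:kkl}(i) gives a vanishing error as the order grows. We do not prove that order three is exact for that pole.
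\end{remark}

\section{Conclusions}\label{s:concl}
For non-constant analytic sensors on the classical Lorenz attractor, symmetry is the only obstruction to almost sure state observation, and no sampling period introduces another. The distinguishability hypothesis behind data-driven KKL observers can therefore be checked for this system, in its almost sure form, by inspecting the sensor.

Two questions remain. For $\mc C^1$ sensors that are constant on $W^u(0)$ but not on $\mX$, we have proved only that the ambiguity is finite. No such sensor exists if $W^u(0)$ is dense in $\mX$, but we do not know whether it is. Our results also give no rate in the sample size and no bound under measurement noise. Both would require quantitative control of $\zeta^\dagger$ near the exceptional states of Remark \ref{re:null}.

\end{document}
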